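\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bH}{\mathbf{H}}

\title{A Sharp Threshold for Entropy Collapse in Binary Systems\\ with Weak Pairwise Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can weak pairwise correlations confine a large neural population to a small set of error-correcting states? We answer a worst-case, large-$N$ form of this question. Consider $N$ binary units with mean activities near a fixed $\mu\in(0,1)$, correlation coefficients at most $N^{-\alpha}$ in absolute value, and a correlation matrix whose eigenvalues are at least $\lambda\in(0,1)$. Suppose that $1/(2k+2)<\alpha<1/(2k)$ for an integer $k\ge1$. There is a threshold $\lambda_k(\mu)$, given by a one-dimensional moment problem; for example, $\lambda_1(1/2)=1-2/\pi$. Above the threshold all such statistics are realizable, and we prove a lower bound on their maximum entropy that is linear in $N$. The bound allows unequal means, and its slope is optimal when the means are equal. Below the threshold some such statistics are not realizable, and some are realized by exactly one distribution, which is uniform on an error-correcting code with $\lceil N\ln^2N\rceil$ words. For these statistics the \emph{maximum} entropy is only $(1+o(1))\log_2N$.
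\end{abstract}

\section{Introduction}

Pairwise maximum entropy models describe small neural populations well, although the measured correlations are weak. Extrapolating to larger networks, Schneidman et al.~\cite{Schneidman} suggested that many weak correlations might together remove nearly all of the entropy, leaving a small repertoire of states with error-correcting properties. It has been hard to decide whether this is possible. Expansions in the correlations~\cite{Roudi,Sessak,Azhar} start from the independent model, while the proposed effect is a large departure from it.

Albanna, Hillar, Sohl-Dickstein and DeWeese~\cite{Albanna} approached the matter by asking which entropies are compatible with given means and correlations. They showed that the minimum entropy is never much more than $2\log_2N$ (for lower bounds, see also~\cite{Gavinsky}). For uniform statistics that can be realized at every size, they showed that the maximum entropy is linear in $N$ unless the units are perfectly correlated. They also exhibited statistics that cannot be realized beyond a critical size. They left open the problem of bounding the maximum entropy from below for nonuniform statistics, which is the case relevant to the proposal of~\cite{Schneidman}.

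Here we treat arbitrary patterns of correlations that are polynomially small in $N$. We keep the correlation matrix away from singularity, which excludes the ``lock-in'' of activity to a subspace~\cite{Silveira}. We find a critical value of the smallest eigenvalue. Above it the maximum entropy is always linear in $N$, and for equal means we determine its smallest possible slope. Below it there are statistics whose solution space is a single distribution, with logarithmic entropy and supported on a code of linear distance. The critical value is a step function of the exponent that measures the weakness of the correlations. Our results are asymptotic, and they do not cover the critical eigenvalue itself or identify the threshold at the exponents where the steps occur.

Several ingredients have precedents. Generating binary variables from correlated Gaussians is the idea behind the dichotomized Gaussian model~\cite{Macke} and behind randomized rounding with a general response function~\cite{Feige}. The constant $2/\pi$ is that of Nesterov's theorem~\cite{Nesterov}, whose sharpness can be shown with random vectors~\cite{AlonNaor}, and our extremal examples are built from such vectors. Hansen~\cite{Hansen} recently found the same constant for signs of Gaussians along a uniformly random ray of correlation matrices. Without a condition on the size of the entries, no fixed eigenvalue bound below $1$ guarantees realizability~\cite{AMMN}. A staircase with a similar origin occurs in random feature regression~\cite{GMMM}. Finally, our couplings are variants of Hopfield's~\cite{Hopfield}. Hopfield networks are known to hold error-correcting codes among their local energy minima~\cite{HillarTran}. We need the codewords to be exactly the global minima, while their correlations remain weak and their correlation matrix stays away from singularity.

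\subsection{Problem Setup}

Let $s\in\{0,1\}^N$ be the state of $N$ neurons. A set of \emph{constraints} prescribes $\mu_i=\avg{s_i}\in(0,1)$ and $\nu_{il}=\avg{s_is_l}$ for $i\ne l$. Its correlation matrix is
\[
C_{ii}=1,\qquad C_{il}=\frac{\nu_{il}-\mu_i\mu_l}{\sigma_i\sigma_l},\qquad \sigma_i^2=\mu_i(1-\mu_i).
\]
The constraints are \emph{realizable} if some distribution satisfies them. As in~\cite{Albanna}, $S_2$ and $\tilde S_2$ then denote the largest and smallest entropies, in bits, of such a distribution. For $0<\lambda<1$ we call the constraints \emph{$(\delta,\lambda)$-weak} if
\[
|C_{il}|\le\delta\quad(i\neq l)\qquad\text{and}\qquad C\succeq\lambda I .
\]
The second condition says that every linear readout of the population retains at least a fraction $\lambda$ of the variance it would have for independent neurons. No separate bound is placed on the largest eigenvalue.

The answers involve a single neuron that fires with probability $f(Z)$, where $Z$ is standard normal. Let $H_0,H_1,\dots$ be the orthonormal Hermite polynomials, let $\hat f_j=\E f(Z)H_j(Z)$, and let $h$ be the binary entropy function. For $k\ge1$ put
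\begin{align}
\cF_k(\mu)&=\{f:\R\to[0,1]\ :\ \hat f_0=\mu,\ \ \hat f_j=0\text{ for }2\le j\le k\},\nonumber\\
\lambda_k(\mu)&=1-\frac{r_k(\mu)^2}{\mu(1-\mu)},\qquad r_k(\mu)=\max_{f\in\cF_k(\mu)}\hat f_1,\label{eq:lambda}\\
h_k(\mu,\lambda)&=\max\Big\{\E\, h(f(Z)):\ f\in\cF_k(\mu),\ \hat f_1=\sqrt{\mu(1-\mu)(1-\lambda)}\Big\}.\label{eq:hk}
\end{align}
The last function is defined for $\lambda_k(\mu)\le\lambda\le1$. We write $\bar h_k(\mu,\cdot)$ for its least concave majorant on this interval.

\section{Results}

Suppose that $\delta=N^{-\alpha}$, where
\begin{equation}\label{eq:alpha}
\frac1{2k+2}<\alpha<\frac1{2k}\qquad\text{for an integer }k\ge1 .
\end{equation}
For $(N^{-\alpha},\lambda)$-weak constraints with means sufficiently close to $\mu$, and for large $N$, we show that
\[
\begin{array}{ll}
\text{if }\lambda>\lambda_k(\mu),&\text{then all of them are realizable, with $S_2$ of order $N$};\\[2pt]
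\text{if }\lambda<\lambda_k(\mu),&\text{then some are realizable with }S_2=\tilde S_2=(1+o(1))\log_2N .
\end{array}
\]
The thresholds satisfy $0<\lambda_1\le\lambda_2\le\dots<1$ and $\lambda_k\to1$. Some values, derived in Appendix~\ref{app:one}, are
\[
\lambda_1(\tfrac12)=\lambda_2(\tfrac12)=1-\tfrac2\pi\approx0.363,\qquad
\lambda_3(\tfrac12)=\lambda_4(\tfrac12)\approx0.736,\qquad
\lambda_1(0.1)\approx0.658 .
\]

\subsection{Lower Bound on the Maximum Entropy}

\begin{theorem}\label{thm:lower}
Fix $k\ge1$, $\alpha>1/(2k+2)$, a compact set $\mathcal M\subset(0,1)$, and $\lambda<1$ such that $\lambda>\lambda_k(\mu)$ for all $\mu\in\mathcal M$. For all large $N$, every set of $(N^{-\alpha},\lambda)$-weak constraints with means in $\mathcal M$ is realizable, and uniformly over these constraints
\[
S_2\ \ge\ \sum_{i=1}^N h_k(\mu_i,\lambda)-o(N).
\]
If $\mathcal M=\{\mu\}$, then $h_k$ may be replaced by $\bar h_k$.
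\end{theorem}

The bound is linear in $N$, because
\begin{equation}\label{eq:explicit}
h_k(\mu,\lambda)\ \ge\ h(\mu)\left(1-\sqrt{\frac{1-\lambda}{1-\lambda_k(\mu)}}\right).
\end{equation}
Since $\tilde S_2=O(\log N)$~\cite{Albanna}, the gap $S_2-\tilde S_2$ is linear for all these constraints.

In the proof (Appendix~\ref{app:lower}), neuron $i$ receives a Gaussian input $Z_i$ and fires with probability close to $f_i(Z_i)$, where $f_i\in\cF_k(\mu_i)$. The linear parts of the $f_i$ produce the required correlations. The nonlinear parts add errors of size $O(\delta^{k+1})$. The matrix of these errors can have large eigenvalues, but its rows have small Euclidean norm when $N\delta^{2k+2}\ll1$. This allows us to decorrelate the nonlinear parts while barely changing any firing probability.

\subsection{Optimality and the Critical System Size}

\begin{theorem}\label{thm:sharp}
Fix $\mu,\lambda\in(0,1)$ and let $k,\alpha$ satisfy~\eqref{eq:alpha}. Consider the $(N^{-\alpha},\lambda)$-weak constraints with all means equal to $\mu$.
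\begin{enumerate}
\item[(a)] If $\lambda>\lambda_k(\mu)$, the infimum of $S_2/N$ over these constraints converges to $\bar h_k(\mu,\lambda)$.
\item[(b)] If $\lambda<\lambda_k(\mu)$, then for every large $N$ some of these constraints are not realizable.
\end{enumerate}
\end{theorem}

The extremal correlations are those of neurons with random tuning vectors in a space whose dimension $d$ is slightly larger than $\delta^{-2}$ (Appendices~\ref{app:vectors} and~\ref{app:sharp}). When $N\gg d^k$, a response containing a Hermite component of any order from $2$ to $k$ would create large eigenvalues that these correlations do not have. The constraints therefore force the response into $\cF_k(\mu)$.

Let $N_*(\delta)$ be the largest $N$ for which all $(\delta,\lambda)$-weak constraints with means $\mu$ are realizable, and put $\lambda_0=0$.

\begin{corollary}\label{cor:size}
If $\lambda_{k-1}(\mu)<\lambda<\lambda_k(\mu)$, then $N_*(\delta)=\delta^{-2k+o(1)}$ as $\delta\to0$.
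\end{corollary}

For $\mu=1/2$, the critical size thus jumps from $\delta^{-2+o(1)}$ to $\delta^{-6+o(1)}$ as $\lambda$ passes $1-2/\pi$.

\subsection{Weak Correlations That Force a Code}

\begin{theorem}\label{thm:code}
Fix $\mu\in(0,1)$, let $k,\alpha$ satisfy~\eqref{eq:alpha}, and let $0<\lambda<\lambda_k(\mu)$ and $\gamma>0$. For every large $N$ there is a set $\mathcal C\subset\{0,1\}^N$ of $M=\lceil N\ln^2N\rceil$ states with the following properties.
\begin{enumerate}
\item[(a)] The uniform distribution on $\mathcal C$ has $|\mu_i-\mu|\le\gamma$ for all $i$, and its statistics are $(N^{-\alpha},\lambda)$-weak.
\item[(b)] Any two states of $\mathcal C$ differ in at least $(2\mu(1-\mu)-\gamma)N$ places.
\item[(c)] No other distribution on $\{0,1\}^N$ has the same means and pairwise correlations. In particular, $S_2=\tilde S_2=\log_2M$.
\end{enumerate}
\end{theorem}

The function $\lambda_k$ is continuous, so Theorem~\ref{thm:lower} shows that $\lambda_k(\mu)$ cannot be replaced here by a larger number. A nonsingular covariance matrix requires at least $N+1$ states, so the size of $\mathcal C$ is optimal up to a factor $\ln^2N$.

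For example, the means can all be close to $1/2$, the correlations can all be at most $N^{-0.49}$, and every linear readout can retain $36\%$ of its independent variance, while these statistics determine the entire distribution. With $37\%$ in place of $36\%$, the maximum entropy is always linear in $N$.

The proof (Appendices~\ref{app:code}--\ref{app:unique}) builds a quadratic function whose maximizers are exactly the codewords. A first term confines the population near a $d$-dimensional family of threshold responses. A second, Hebbian term selects $M$ members of this family. It can do so although $M>N$, because each neuron is close to threshold, and so needs to be stabilized, in far fewer than $N$ codewords. A third term makes the values at the codewords exactly equal.

\section{Discussion}

The observation of~\cite{Albanna}, that pairwise statistics leave the entropy largely undetermined, and the suggestion of~\cite{Schneidman}, that they can impose an error-correcting code, both have a precise counterpart here. For polynomially weak correlations, the first is true of all statistics above the threshold, and the second is true of some statistics below it. The size of the correlations alone does not separate the two cases.

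These are worst-case statements. We do not claim that typical statistics below the threshold have low entropy, and our estimates say nothing quantitative about a few hundred neurons. It remains to determine the behavior at $\lambda=\lambda_k(\mu)$ and at $\alpha=1/(2k)$, and the optimal slope for unequal means.

\appendix
\numberwithin{equation}{section}

\section{The Single-Neuron Problem}\label{app:one}

In all appendices, $K$ and $c$ denote positive constants that do not depend on $N$ and may change from line to line, and $N$ is assumed large. We use two standard facts~\cite{Janson}. First, if $Z,Z'$ are jointly Gaussian and standard, with correlation $t$, then $\E f(Z)\psi(Z')=\sum_j\hat f_j\hat\psi_jt^j$. Second, a polynomial $X$ of degree $j$ in jointly Gaussian variables satisfies $\|X\|_p\le p^{j/2}\|X\|_2$ for $p\ge2$ (hypercontractivity).

It is often convenient to use $\phi=2f-1$. Define
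\[
\cB=\{(\hat\phi_0,\dots,\hat\phi_k):|\phi|\le1\},\qquad
\cH(m)=\max\Big\{\E\,h\big(\tfrac{1+\phi(Z)}2\big):|\phi|\le1,\ (\hat\phi_0,\dots,\hat\phi_k)=m\Big\}.
\]
The set $\{|\phi|\le1\}$ is weakly compact in Gaussian $L^2$. The entropy functional is concave and norm continuous, hence weakly upper semicontinuous. So $\cB$ is compact and convex, our maxima are attained, and $\cH$ is concave and upper semicontinuous. Also $r_k$ is concave, so $\lambda_k$ is continuous on $(0,1)$. By definition,
\[
h_k(\mu,\lambda)=\cH(m^{\mu,\lambda}),\qquad m^{\mu,\lambda}=\big(2\mu-1,\ 2\sqrt{\mu(1-\mu)(1-\lambda)},\ 0,\dots,0\big).
\]

No nonzero polynomial is orthogonal to all bounded functions, so bounded functions can have arbitrary coefficients of orders $0,\dots,k$. Any $\phi$ with $\sup|\phi|<1$ therefore gives an interior point of $\cB$. Taking $\phi$ constant shows that $\lambda_k<1$. Now let $f^*$ attain $r_k(\mu)$, let $\lambda>\lambda_k$, and put $x=\sqrt{(1-\lambda)/(1-\lambda_k)}$. The function $(1-x)\mu+xf^*$ is admissible in~\eqref{eq:hk}. This shows that $m^{\mu,\lambda}$ is interior to $\cB$, and concavity of $h$ gives~\eqref{eq:explicit}.

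The sequence $r_k$ is nonincreasing. A weak limit of its maximizers has the form $\mu+rz$ and is bounded, so $r_k\to0$ and $\lambda_k\to1$. For $k=1$ the maximizer is the indicator of a half-line $[z_0,\infty)$ of Gaussian measure $\mu$. Hence $\lambda_1=1-e^{-z_0^2}/(2\pi\mu(1-\mu))$, which is positive because an indicator is not affine.

For $\mu=1/2$, replacing $\phi$ by its odd part shows that $\lambda_{2j}=\lambda_{2j-1}$. Let $u\approx0.3918$ solve $(1-u)e^{-u/2}=1/2$. Integration shows that $\phi=\operatorname{sgn}(z^3-uz)$ has $\hat\phi_3=0$ and $\hat\phi_1=\sqrt{2/\pi}\,(2e^{-u/2}-1)$. It maximizes $\E\phi(Z)(Z^3-uZ)=\sqrt6\,\hat\phi_3+(3-u)\hat\phi_1$, so $\lambda_3(1/2)=1-\frac2\pi(2e^{-u/2}-1)^2$.

\begin{lemma}\label{lem:trig}
Fix $\zeta>0$ and a compact set of pairs $(\mu,\lambda)$ with $0<\mu<1$ and $\lambda_k(\mu)<\lambda<1$. There is $K$ such that each pair has an $f$ admissible in~\eqref{eq:hk} with
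\[
\E\,h(f(Z))\ge h_k(\mu,\lambda)-\zeta,\qquad \frac1K\le f\le1-\frac1K,\qquad
|\hat f_j|\le\frac{K^{j+1}}{\sqrt{j!}},\qquad \sum_{j>2k+2}\hat f_j^2\ge\frac1K .
\]
\end{lemma}

\begin{proof}
Trigonometric polynomials of arbitrary period with values in $(0,1)$ are $L^2$-dense in $\{0\le f\le1\}$. Surround $m^{\mu,\lambda}$ by a small simplex in the interior of $\cB$ on which $\cH$ varies by less than $\zeta/2$. Approximate the optimal functions at its vertices by such trigonometric polynomials. If the approximation is close enough, their convex combinations attain every $m$ in a neighborhood of $m^{\mu,\lambda}$, with entropy at least $\cH(m)-\zeta$.

By compactness, all the required functions can be taken in the convex hull of finitely many such polynomials. This gives the second property. It also gives the third, since $|\E e^{\mathrm i\omega Z}H_j(Z)|\le|\omega|^j/\sqrt{j!}$. The functions lie in the compact part of this hull where $\hat f_1\ge c$. Its members are bounded and nonconstant, so none is an algebraic polynomial. This gives the last property.
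\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

We prove Theorem~\ref{thm:lower}. The matrix $R=(C-\lambda I)/(1-\lambda)$ is a correlation matrix. Its off-diagonal entries are at most $\delta'=N^{-\alpha}/(1-\lambda)$ in absolute value, and $N\delta'^{\,2k+2}\le N^{-c}$. By Gershgorin's theorem, its entrywise powers satisfy
\begin{equation}\label{eq:powers}
\tfrac12I\preceq R^{\circ j}\preceq2I\qquad(j>2k+2).
\end{equation}
Put $t=1/N$ and define $\lambda_N$ by $1-\lambda_N=(1-\lambda)/(1-t)$. Fix $\zeta>0$, and take $f_i$ from Lemma~\ref{lem:trig} for the pair $(\mu_i,\lambda_N)$. Let $(Z_1,\dots,Z_N)$ be centered Gaussian with covariance $R$, and write
\[
f_i(Z_i)=\mu_i+\sigma_i\sqrt{1-\lambda_N}\,Z_i+w_iX_i,\qquad X_i=\sum_{j>k}x_{ij}H_j(Z_i),\qquad \E X_i^2=1 .
\]
Here $c\le w_i\le1$.

\emph{Decorrelating the nonlinear parts.} The covariance of $X$ is $W=\sum_{j>k}D_jR^{\circ j}D_j$, where $D_j=\operatorname{diag}(x_{1j},\dots,x_{Nj})$. Every term is positive semidefinite, so~\eqref{eq:powers} and Lemma~\ref{lem:trig} give $W\succeq cI$. Moreover $W_{ii}=1$ and $|W_{il}|\le\delta'^{\,k+1}$ for $i\ne l$, so $((W-I)^2)_{ii}\le N^{-c}$. Put $A=W^{-1/2}-I$. Since $(1-\sqrt x)^2\le(1-x)^2$ for $x\ge0$,
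\begin{equation}\label{eq:rows}
\E(AX)_i^2=((I-W^{1/2})^2)_{ii}\le N^{-c},\qquad
\sum_lA_{il}^2=(W^{-1}(I-W^{1/2})^2)_{ii}\le KN^{-c}.
\end{equation}
Define
\[
\pi_i=f_i(Z_i)+w_i(AX)_i=\mu_i+\sigma_i\sqrt{1-\lambda_N}\,Z_i+w_i(W^{-1/2}X)_i .
\]
The vector $W^{-1/2}X$ has identity covariance and is uncorrelated with the $Z_l$. Hence
\begin{equation}\label{eq:pi}
\E\pi_i=\mu_i,\qquad \operatorname{Cov}(\pi_i,\pi_l)=\sigma_i\sigma_lC_{il}/(1-t)\quad(i\ne l).
\end{equation}

\emph{Returning to $[0,1]$.} The component of $(AX)_i$ of Hermite order $j$ is $\sum_lA_{il}x_{lj}H_j(Z_l)$. For $j\le2k+2$, its $L^2$ norm is at most that of $(AX)_i$. For larger $j$ it is at most $K^{j+1}N^{-c}/\sqrt{j!}$, by~\eqref{eq:powers}, \eqref{eq:rows} and Lemma~\ref{lem:trig}. Applying hypercontractivity and summing over $j$ gives
\begin{equation}\label{eq:Lp}
\|\pi_i-f_i(Z_i)\|_p\le K_pN^{-c}\qquad\text{for each fixed }p\ge2,
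\end{equation}
with $c$ independent of $p$. Let $\bar\pi_i$ be the point of $[0,1]$ nearest to $\pi_i$. Then $|\bar\pi_i-\pi_i|\le|\pi_i-f_i(Z_i)|$, and the left side vanishes unless the right side exceeds $1/K$. Taking $p$ large in~\eqref{eq:Lp} gives $\|\bar\pi_i-\pi_i\|_2\le N^{-10}$.

\emph{Matching the constraints exactly.} Let $\mathbf p$ be the distribution obtained when, given the Gaussians, the neurons fire independently with probabilities $\bar\pi_i$. Put $\chi_i=(s_i-\mu_i)/\sigma_i$. Under $\mathbf p$,
\[
\avg{\chi_i}=\epsilon_i,\qquad \avg{\chi_i\chi_l}=C_{il}/(1-t)+\epsilon_{il},\qquad |\epsilon_i|,|\epsilon_{il}|\le KN^{-10}.
\]
Let $\mathbf p'$ have density
\[
1-\frac{1-t}t\Big(\sum_i\epsilon_i\chi_i+\sum_{i<l}\epsilon_{il}\chi_i\chi_l\Big)>0
\]
relative to the independent distribution with means $\mu_i$. Then $(1-t)\mathbf p+t\mathbf p'$ satisfies the constraints exactly. By concavity, its entropy is at least $(1-t)\sum_i\E h(\bar\pi_i)$. By~\eqref{eq:Lp} and the continuity of $\cH$ in the interior of $\cB$, this is at least $\sum_ih_k(\mu_i,\lambda)-\zeta N-o(N)$. As $\zeta$ is arbitrary, the first assertion follows.

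\emph{Equal means.} Write $\lambda$ as a finite convex combination of numbers $\lambda'\in(\lambda_k,1)$. Then $C$ is the same combination of the matrices $\lambda'I+(1-\lambda')R$. The first assertion applies to each of them, with a slightly smaller $\alpha$. Mixing the resulting distributions bounds $S_2/N$ below by the same combination of the values $h_k(\mu,\lambda')$, up to $o(1)$. The supremum of these combinations is $\bar h_k(\mu,\lambda)$. The endpoints of the interval can be omitted here, because a concave upper semicontinuous function such as $\cH$ is continuous on closed segments. \qed

\medskip
\emph{The case $\alpha>1/2$.} For Corollary~\ref{cor:size} we also need that, if $\alpha>1/2$ and all means equal $\mu$, then realizability holds for every fixed $\lambda>0$. Let $X_1,\dots,X_N$ be independent standardized Bernoulli$(\mu)$ variables. With $\sigma^2=\mu(1-\mu)$, put $\pi_i=\mu+\sigma\sqrt{1-\lambda_N}\,(R^{1/2}X)_i$. Then~\eqref{eq:pi} holds. The variables $\mu+\sigma\sqrt{1-\lambda_N}\,X_i$ are bounded away from $0$ and $1$. The rows of $R^{1/2}-I$ have squared norm at most $((R-I)^2)_{ii}\le N^{-c}$. Hoeffding's inequality therefore gives~\eqref{eq:Lp} with these variables in place of $f_i(Z_i)$, and the constraints are matched as before.

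\section{Random Tuning Vectors}\label{app:vectors}

From now on~\eqref{eq:alpha} holds. We describe states by $y=2s-1\in\{-1,1\}^N$ and put $\bar m=2\mu-1$ and $\sigma^2=\mu(1-\mu)$. The letter $L$ denotes a factor $(\ln N)^{K}$ that may change from line to line. An event holds \emph{with overwhelming probability} (w.o.p.) if its failure probability decays faster than every power of $N$. Such bounds will be uniform in all indices, so we may intersect polynomially many of these events.

Fix $\beta\in(2\alpha,1/k)$ and put $d=\lceil N^\beta\rceil$ and $\eps=N^{-(1-k\beta)/3}$. Then
\begin{equation}\label{eq:scales}
L/\sqrt d\le N^{-\alpha},\qquad L\sqrt{d^k/N}\le\eps,\qquad N\le d^{\,k+1-c}.
\end{equation}
Let $v_1,\dots,v_N$ be independent standard Gaussian vectors in $\R^d$, and let $\bar v_i=v_i/\|v_i\|$. Write $V_S$ for the matrix with rows $v_i$, $i\in S$. Gaussian tail bounds and a union bound show that, w.o.p., for all $i\ne l$ and all $S$,
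\begin{equation}\label{eq:gauss}
\|v_i\|^2=(1+o(1))d,\quad \|v_i\|_\infty\le L,\quad |\bar v_i\cdot\bar v_l|\le L/\sqrt d,\quad \|V_S\|^2\le L(d+|S|).
\end{equation}
The next inequality is a form of one due to Bercu and Touati~\cite{Bercu}.

\begin{lemma}\label{lem:self}
For independent square-integrable $Y_i$ and numbers $V,x>0$,
\[
\Pr\Big(\Big|\sum_i(Y_i-\E Y_i)\Big|\ge\sqrt{6Vx}\ \text{ and }\ \sum_i(Y_i^2+\E Y_i^2)\le V\Big)\le2e^{-x}.
\]
\end{lemma}

\begin{proof}
Put $X_i=Y_i-\E Y_i$. The inequality $e^{u-u^2/2}\le1+u+u^2/2$ gives $\E\exp(\theta X_i-\frac{\theta^2}2(X_i^2+\E X_i^2))\le1$ for all real $\theta$. On the event in question, $\sum_i(X_i^2+\E X_i^2)\le3V$. Apply Markov's inequality to the product over $i$, with $\theta=\pm\sqrt{6Vx}/(3V)$.
\end{proof}

Let $\cN$ be a $(1/N)$-net of the unit sphere of $\R^d$, independent of the $v_i$, with $\ln|\cN|\le Kd\ln N$. Put $z_i(g)=v_i\cdot g$.

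\begin{lemma}\label{lem:uniform}
Let $\chi$ be a function, possibly depending on $N$, with $|\chi(z)|\le K(1+|z|^k)$. Then w.o.p.\ $|N^{-1}\sum_i\chi(z_i(g))-\E\chi(Z)|\le\eps$ for all $g\in\cN$.
\end{lemma}

\begin{proof}
Under~\eqref{eq:gauss}, $\sum_iz_i(g)^{2k}\le\max_i\|v_i\|^{2k-2}\sum_iz_i(g)^2\le LNd^{k-1}$. Apply Lemma~\ref{lem:self} with $V=LNd^{k-1}$ and $x=d\ln^2N$, sum over $\cN$, and use~\eqref{eq:scales}.
\end{proof}

Let $\bH_j(v)$ be the vector of the orthonormal product Hermite polynomials on $\R^d$ of total degree $j$. It has at most $d^j$ entries, and $\bH_0=1$, $\bH_1(v)=v$. For each unit vector $g$ there is a unit vector $g^{(j)}$ with $H_j(v\cdot g)=\bH_j(v)\cdot g^{(j)}$. For $0\le j\le k$ define
\[
u_j(y)=\frac1N\sum_iy_i\bH_j(v_i),\qquad m_j(y,g)=u_j(y)\cdot g^{(j)}=\frac1N\sum_iy_iH_j(z_i(g)).
\]
Let $g_y\in\cN$ maximize $u_1(y)\cdot g$, and put $m(y)=m(y,g_y)$. W.o.p., for all $y$,
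\begin{equation}\label{eq:body}
\operatorname{dist}(m(y),\cB)\le2\eps,\qquad |m_j(y)|\le\|u_j(y)\|,\qquad m_1(y)\ge\max(0,\|u_1(y)\|-\eps).
\end{equation}
The last two bounds are immediate, as $\|u_1\|\le L$. For the first, put $p_\theta=\sum_{j\le k}\theta_jH_j$. The support function of $\cB$ is $\theta\mapsto\E|p_\theta(Z)|$. Lemma~\ref{lem:uniform} gives
\[
\theta\cdot m(y,g)\le\frac1N\sum_i|p_\theta(z_i(g))|\le\E|p_\theta(Z)|+\eps
\]
for all $\theta$ in a $(1/N)$-net of the unit sphere of $\R^{k+1}$. In particular $m(y,g)$ is bounded, so the same bound with $2\eps$ holds for all unit $\theta$.

\section{Proof of Optimality and of the Critical Size}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take all means equal to $\mu$, and take $C=\lambda I+(1-\lambda)(\bar v_i\cdot\bar v_l)_{il}$. By~\eqref{eq:scales} and~\eqref{eq:gauss}, these constraints are $(N^{-\alpha},\lambda)$-weak. Every distribution satisfying them has $\avg{u_j}=\bar m N^{-1}\sum_i\bH_j(v_i)$ and
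\[
\avg{\|u_j-\avg{u_j}\|^2}=4\sigma^2\Big[\frac\lambda{N^2}\sum_i\|\bH_j(v_i)\|^2+(1-\lambda)\Big\|\frac1N\sum_i\bH_j(v_i)\otimes\bar v_i\Big\|^2\Big],
\]
where tensors carry the Euclidean norm. These expressions depend only on the $v_i$.

For $1\le j\le k$, the expectation of $\|\avg{u_j}\|^2$ is at most $d^k/N$. For $0\le j\le k$, the same bound holds for the expectation of the first term in the bracket, and for the mean squared distance between the tensor average and its expectation. By Bessel's inequality, that expectation is within $(\E\|\bar v_1-v_1/\sqrt d\|^2)^{1/2}=o(1)$ of $\E\,\bH_j(v_1)\otimes v_1/\sqrt d$. The latter tensor has norm $1$ if $j=1$ and vanishes otherwise. So we may fix the $v_i$, for each $N$, in such a way that~\eqref{eq:gauss} and~\eqref{eq:body} hold and every solution satisfies
\begin{equation}\label{eq:forced}
\avg{(u_0-\bar m)^2}\to0,\qquad \avg{\|u_1\|^2}\to4\sigma^2(1-\lambda),\qquad \avg{\|u_j\|^2}\to0\quad(2\le j\le k).
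\end{equation}
By a diagonal argument we may also assume that, for each rational $\theta$, the conclusion of Lemma~\ref{lem:uniform} holds for $\chi=\ln(2\cosh p_\theta)$ once $N$ is large.

Suppose that the constraints are realizable along a subsequence, and use their maximum entropy distributions. Along a further subsequence, the law of $m(y)$ converges to a probability measure $\Pi$. By~\eqref{eq:body} and~\eqref{eq:forced}, $\Pi$ is supported on the points $m^{\mu,\lambda'}$ with $\lambda_k\le\lambda'\le1$, and the $\Pi$-average of $\lambda'$ is $\lambda$. Hence $\lambda\ge\lambda_k$, which proves (b).

For (a), put $\ell_\theta(m)=\E\ln(2\cosh p_\theta(Z))-\theta\cdot m$. Since $\sum_ye^{N\theta\cdot m(y,g)}=\prod_i2\cosh p_\theta(z_i(g))$, any finite set $\Theta$ of rational vectors satisfies
\[
\sum_y\exp\Big(-N\min_{\theta\in\Theta}\ell_\theta(m(y))\Big)\le|\Theta|\,|\cN|\,e^{N\eps}=e^{o(N)}.
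\]
Gibbs' inequality gives $(\ln2)S_2\le N\avg{\min_{\Theta}\ell_\theta(m(y))}+o(N)$. Let $N\to\infty$ along the subsequence, and then let $\Theta$ exhaust the rational vectors. By monotone convergence,
\[
(\ln 2)\limsup S_2/N\le\int\inf_\theta\ell_\theta\,d\Pi .
\]
Pointwise maximization over $\phi$ shows that $\max_{m\in\cB}[\theta\cdot m+(\ln2)\cH(m)]=\E\ln(2\cosh p_\theta(Z))$. By the Fenchel--Moreau theorem, $\inf_\theta\ell_\theta=(\ln2)\cH$ on $\cB$. Jensen's inequality now gives $\limsup S_2/N\le\bar h_k(\mu,\lambda)$. The initial subsequence was arbitrary, and Theorem~\ref{thm:lower} supplies realizability and the matching lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
Constraints can be extended by adding uncorrelated neurons, so the property defining $N_*$ is monotone in $N$. For $\alpha$ slightly below $1/(2k)$ and small $\delta$, Theorem~\ref{thm:sharp}(b) gives $N_*<\lceil\delta^{-1/\alpha}\rceil$. For $\alpha>1/(2k)$, Theorem~\ref{thm:lower} with $k-1$ in place of $k$ gives $N_*\ge\lfloor\delta^{-1/\alpha}\rfloor$. If $k=1$, use the last paragraph of Appendix~\ref{app:lower} instead.
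\end{proof}

\section{Construction of the Code and Its Statistics}\label{app:code}

The remaining appendices prove Theorem~\ref{thm:code}. Since $\lambda_k$ is continuous, we may move $\mu$ slightly and reduce $\gamma$, and so assume that $\mu\ne1/2$. For $m\in\R^{k+1}$ put
\[
\cE(m)=\omega m_1^2-\Lambda\Big[(m_0-\bar m)^2+\sum_{j=2}^km_j^2\Big],\qquad \cE^*=\max_{\cB}\cE .
\]

\begin{lemma}\label{lem:profile}
There are $\Lambda>0$, $\omega\in(1,2)$ and a maximizer $m^*$ with $m_1^*>0$ such that the polynomial $q=\sum_{j\le k}\partial_j\cE(m^*)H_j$ and the function $\phi=\operatorname{sgn}q$ satisfy:
\begin{enumerate}
\item[(a)] $\hat\phi_j=m_j^*$ for $0\le j\le k$;
\item[(b)] $|\hat\phi_0-\bar m|<\gamma/2$, $\ \hat\phi_0\notin\{-1,0,1\}$, and $\sum_{j>k}\hat\phi_j^2>\lambda(1-\hat\phi_0^2)$;
\item[(c)] $(|m_1|-m_1^*)^2\le K(\cE^*-\cE(m))$ for all $m\in\cB$.
\end{enumerate}
\end{lemma}

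\begin{proof}
By the reflection $z\mapsto-z$, some maximizer has $m_1^*\ge0$. Comparison with the point $(\bar m,2r_k,0,\dots,0)\in\cB$ shows that $m_1^*\ge2r_k>0$ and that the bracket in $\cE(m^*)$ is at most $2/\Lambda$. Hence $m^*$ tends to that point as $\Lambda\to\infty$, uniformly in $\omega\in[1,2]$.

By first-order optimality, $m^*$ maximizes $m\mapsto\nabla\cE(m^*)\cdot m$ on $\cB$. A function attaining $m^*$ therefore maximizes its inner product with $q$. Since $q$ is nonconstant, that function is $\operatorname{sgn}q$, which proves (a). As $\Lambda\to\infty$ we have $\sum_{j>k}\hat\phi_j^2=1-\|m^*\|^2\to4\sigma^2\lambda_k$ and $1-\hat\phi_0^2\to4\sigma^2$. So (b) holds for a large $\Lambda$, which we fix.

The value $\cE^*(\omega)$ is a convex Lipschitz function of $\omega\in\R$, with subgradient $(m_1^*)^2$. Choose $\omega\in(1,2)$ at which it has a second-order Taylor expansion, as it does almost everywhere. Then for all real $t$ and all $m\in\cB$,
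\[
\cE(m)+tm_1^2\le\cE^*(\omega+t)\le\cE^*+t(m_1^*)^2+Kt^2 .
\]
Optimizing $t$ gives $(m_1^2-(m_1^*)^2)^2\le4K(\cE^*-\cE(m))$, which implies (c).
\end{proof}

We take $\operatorname{sgn}0=1$. Since $q$ is nonconstant and has degree at most $k$,
\begin{equation}\label{eq:anti}
\Pr(|q(Z)|\le t)\le Kt^{1/k}\qquad(t>0).
\end{equation}
Let $g^1,\dots,g^M$ be independent uniform unit vectors in $\R^d$, independent of the $v_i$, and add them to $\cN$. W.o.p.,
\begin{equation}\label{eq:ortho}
|g^a\cdot g^b|\le\delta_0:=d^{-1/3}\qquad(a\ne b).
\end{equation}
Define the states $y(g)$ and the codewords $y^a$ by
\[
y_i(g)=\phi(z_i(g)),\qquad y^a=y(g^a),\qquad z_i^a=z_i(g^a).
\]

We will use the matrix Chernoff inequalities~\cite{Tropp}. Let $X$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$, and let $e_-$ and $e_+$ be the extreme eigenvalues of $\E X$. For $0<t<1$ and $x\ge6e_+$,
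\begin{equation}\label{eq:chernoff}
\Pr(\lambda_{\min}(X)\le(1-t)e_-)\le n\exp(-t^2e_-/2R),\qquad \Pr(\|X\|\ge x)\le n2^{-x/R}.
\end{equation}

\begin{lemma}\label{lem:stats}
With probability tending to one, $y^1,\dots,y^M$ are distinct and satisfy parts (a) and (b) of Theorem~\ref{thm:code}.
\end{lemma}

\begin{proof}
Condition on vectors $v_i$ satisfying~\eqref{eq:gauss}, and let $g$ be uniform on the sphere. Expand $y_i(g)$ in the orthonormal Gegenbauer polynomials of $\bar v_i\cdot g$, with coefficients $\phi_{ij}$. Then $\sum_j\phi_{ij}^2=1$. The variable $\sqrt d\,\bar v_i\cdot g$ converges to $Z$ with all moments, so these polynomials, rescaled, converge to the Hermite polynomials. Since $\phi$ is bounded and has finitely many jumps, $\phi_{ij}\to\hat\phi_j$ for each fixed $j$, uniformly in $i$.

Let $P_j$ be the Gegenbauer polynomial normalized by $P_j(1)=1$. By the Funk--Hecke formula~\cite{Atkinson}, $y(g)$ has means $\phi_{i0}$ and covariance
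\[
\Sigma_{il}=\sum_{j\ge1}\phi_{ij}\phi_{lj}P_j(\bar v_i\cdot\bar v_l),
\]
and each term defines a positive semidefinite matrix. Laplace's formula~\cite{Atkinson} states that $P_j(t)=\E(t+\mathrm i\sqrt{1-t^2}\,Y)^j$, where $Y$ is a coordinate of a uniform unit vector in $\R^{d-1}$. Hence $|P_j(t)|\le|t|+(d-1)^{-1/2}$ for $j\ge1$, and $|\Sigma_{il}|\le L/\sqrt d$ for $i\neq l$.

By~\cite[Proposition~3]{GMMM}, if $j$ is fixed and $N\le d^{\,j-c}$, then $\|(P_j(\bar v_i\cdot\bar v_l))_{il}-I\|\to0$ in probability. By~\eqref{eq:scales} this applies to every $j>k$. Keeping a sufficiently large finite number of these terms, and using Lemma~\ref{lem:profile}(b), we obtain
\[
\lambda_{\min}(\Sigma)\ge\lambda(1-\hat\phi_0^2)+c
\]
with probability tending to one.

Now pass to the uniform distribution on the sample $y^1,\dots,y^M$. By Hoeffding's inequality, its means and covariances are within $L/\sqrt N$ of those above. Apply~\eqref{eq:chernoff} to the outer products of the vectors $(1,\,y^a-\E_g y(g))$. They have squared norm at most $4N+1$ and second moment $\operatorname{diag}(1,\Sigma)$. Since $M\ge N\ln^2N$, their empirical second moment has smallest eigenvalue at least $(1-o(1))\lambda_{\min}(\Sigma)$. So does its Schur complement, which is the empirical covariance. The variances are $1-\hat\phi_0^2+o(1)$, and part (a) follows.

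Finally, given directions satisfying~\eqref{eq:ortho}, the products $y_i^ay_i^b$ are independent over $i$, with mean $\hat\phi_0^2+O(\delta_0)$. By Hoeffding's inequality, all relative distances equal $(1-\hat\phi_0^2)/2+o(1)$. This gives part (b) and distinctness.
\end{proof}

\section{Confining the Population near Threshold Responses}\label{app:base}

In Appendices~\ref{app:base}--\ref{app:unique}, independence of the neurons is understood conditionally on $g^1,\dots,g^M$. Let $\Delta(y,y')$ be the fraction of places in which $y$ and $y'$ differ. Fix an integer $n$ with $\eps^n\le N^{-4}$, and divide the neurons into $2n+2$ \emph{groups} whose sizes differ by at most one.

Let $u_j^P$ be defined like $u_j$, but as an average over the group $P$. Then $\E u_j^P(y^a)=m_j^*(g^a)^{(j)}$. Under~\eqref{eq:gauss}, all entries of $\bH_j(v_i)$ are at most $L$ in absolute value. Applying Lemma~\ref{lem:self} to each coordinate gives, w.o.p.,
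\begin{equation}\label{eq:uconc}
\|u_j^P(y^a)-m_j^*(g^a)^{(j)}\|\le L\sqrt{d^k/N}\qquad\text{for all $a$, $P$ and $j\le k$}.
\end{equation}
The same bound follows for $u_j(y^a)$. The first term of our quadratic function is
\[
F_0(y)=\omega\|u_1(y)\|^2-\Lambda\Big[(u_0(y)-\bar m)^2+\sum_{j=2}^k\|u_j(y)\|^2\Big].
\]

\begin{lemma}\label{lem:base}
W.o.p.\ the following hold for all $y$ and $a$.
\begin{enumerate}
\item[(a)] $F_0(y)\le\cE^*+K\eps$ and $|F_0(y^a)-\cE^*|\le K\eps$.
\item[(b)] If $F_0(y)\ge\cE^*-\eps^{1/8}$, then $\Delta(y,y(g_y))\le N^{-c}$.
\item[(c)] If $y$ differs from $y^a$ exactly on $S$, and $\theta=|S|/N$, then
\[
F_0(y)-F_0(y^a)\le-\frac2N\sum_{i\in S}|q(z_i^a)|+K\eps\theta+L\theta^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By~\eqref{eq:body}, $F_0(y)\le\cE(m(y))+K\eps\le\cE^*+K\eps$. The second claim follows from~\eqref{eq:uconc}.

(b) Put $x=\eps^{1/8}$, $m=m(y)$ and $z_i=z_i(g_y)$. Then $\cE(m)\ge\cE^*-Kx$. Lemma~\ref{lem:profile}(c), applied to the point of $\cB$ nearest to $m$, gives $(m_1-m_1^*)^2\le Kx$. Since
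\[
\cE(m)-\cE^*\le\nabla\cE(m^*)\cdot(m-m^*)+\omega(m_1-m_1^*)^2,
\]
we obtain
\[
Kx\ \ge\ \nabla\cE(m^*)\cdot(m^*-m)=\E|q(Z)|-\frac1N\sum_iy_iq(z_i)\ \ge\ \frac2N\sum_{i:\,y_i\ne\phi(z_i)}|q(z_i)|-\eps .
\]
The last step uses Lemma~\ref{lem:uniform}. Split the disagreements according to whether $|q(z_i)|$ exceeds $t=x^{k/(k+1)}$. By~\eqref{eq:anti} and Lemma~\ref{lem:uniform}, their fraction is at most $Kx/t+Kt^{1/k}+\eps\le N^{-c}$.

(c) We claim that, w.o.p., $u_j(y^a)\cdot\bH_j(v_i)=m_j^*H_j(z_i^a)+O(\eps)$. The $i$th summand of $u_j(y^a)$ contributes at most $\|\bH_j(v_i)\|^2/N\le Ld^k/N$. Remove this summand and subtract $m_j^*(g^a)^{(j)}$. The remaining vector is independent of $v_i$, and by~\eqref{eq:uconc} its norm is at most $L\sqrt{d^k/N}$. Its inner product with $\bH_j(v_i)$ is a polynomial in $v_i$ whose $L^2$ norm equals the norm of the vector. Hypercontractivity, with $p=\ln^2N$, proves the claim.

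Regard $F_0$ as a polynomial on $\R^N$. The claim gives $N\partial_iF_0(y^a)=q(z_i^a)+O(\eps)$. As $y_i^aq(z_i^a)=|q(z_i^a)|$, this accounts for the linear term of the expansion at $y^a$. The quadratic term is at most
\[
\omega\|u_1(y-y^a)\|^2\le 8N^{-2}\|V_S\|^2|S|\le\eps\theta+L\theta^2 .\qedhere
\]
\end{proof}

\section{Couplings That Select the Codewords}\label{app:hebb}

For a function $\psi$, write $A_\psi(t)=\sum_j\hat\phi_j\hat\psi_jt^j$. Then $\E\,y_i(g)\psi(z_i^b)=A_\psi(g\cdot g^b)$. We need two choices of $\psi$.

\emph{A function that detects a codeword.} The even part of $\phi$ takes values in $\{-1,0,1\}$ and has mean $\hat\phi_0$, so it is nonconstant by Lemma~\ref{lem:profile}(b). The odd part is nonconstant because $\hat\phi_1>0$. Both parts are bounded, so neither is a polynomial. We may therefore fix an even $D_0$ and an odd $D_1$ with $\hat\phi_{D_0}\hat\phi_{D_1}\ne0$, such that $D=\min(D_0,D_1)$ satisfies $D\ge3$ and $\delta_0^{D/4}\le N^{-3}$. Put
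\[
\rho=\frac12\Big(\frac{H_{D_0}}{\hat\phi_{D_0}}+\frac{H_{D_1}}{\hat\phi_{D_1}}\Big),\qquad A_\rho(t)=\frac{t^{D_0}+t^{D_1}}2 .
\]
Then $A_\rho(1)=1$, and
\begin{equation}\label{eq:Arho}
0\le A_\rho(t)\le t^D\quad(0\le t\le1),\qquad |A_\rho(t)|\le\tfrac12|t|^D\quad(-1\le t\le0).
\end{equation}

\emph{A function that stabilizes neurons near threshold.} Let $\kappa=\exp(-\sqrt{\ln N})$, so that $\kappa=N^{-o(1)}$ and $\sqrt\kappa\,L\to0$. Choose $\tau$ such that $T=\{z:|q(z)|\le\tau\}$ has Gaussian measure $\kappa$. By~\eqref{eq:anti}, $\tau\ge N^{-o(1)}$. Since $q$ has a real root, $\tau\to0$. So $T$ lies in a fixed bounded interval and has length at most $K\kappa$. Put $\xi^0=\phi\,\mathbf 1_T$ and
\[
\xi=\xi^0-\sum_{j<D}\hat\xi^0_jH_j+\sqrt\kappa\,\rho .
\]
Here $|\hat\xi_j^0|\le K\kappa$ for $j<D$. Thus $\xi-\xi^0$ is a polynomial of bounded degree with coefficients $O(\sqrt\kappa)$, and $\E\xi(Z)^2\le K\kappa$. Like $\rho$, the function $\xi$ has no Hermite components of order below $D$. Moreover,
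\begin{equation}\label{eq:Axi}
|A_\xi(t)|\le A_\xi(1)=\sqrt\kappa+O(\kappa)\qquad(|t|\le1).
\end{equation}
To see this, note that $A_\xi$ is $\sqrt\kappa A_\rho+A_{\xi^0}$ minus a polynomial with coefficients $O(\kappa)$, and that $|A_{\xi^0}|\le\kappa=A_{\xi^0}(1)$. For $t\ge0$, \eqref{eq:Arho} gives $A_\xi(1)-A_\xi(t)\ge(\sqrt\kappa-K\kappa)(1-t)$ and $A_\xi(t)\ge-K\kappa$. For $t\le0$ it gives $|A_\xi(t)|\le\sqrt\kappa/2+K\kappa$.

For distinct groups $P,P'$ and weights $w\in\R^M$, define
\[
o_b^{P,\psi}(y)=\frac1{|P|}\sum_{i\in P}y_i\psi(z_i^b),\qquad
Q^{P,P'}_{\psi,w}(y)=\sum_{b=1}^Mw_b\,o_b^{P,\psi}(y)\,o_b^{P',\rho}(y).
\]

\begin{lemma}\label{lem:hebb}
Let $(\psi,\varsigma)$ be $(\rho,1)$ or $(\xi,\sqrt\kappa)$. Let $w\in[-1,1]^M$ depend only on $g^1,\dots,g^M$ and on the $v_i$ with $i\notin P\cup P'$. Then w.o.p.\ the function $Q=Q^{P,P'}_{\psi,w}$ has the following properties.
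\begin{enumerate}
\item[(a)] $Q(y)=N^{-1}y_P^{\mathsf T}Jy_{P'}$ for a matrix $J$ with $\|J\|\le\varsigma L$.
\item[(b)] $|Q(y(g))-\sum_bw_bA_\psi(g\cdot g^b)A_\rho(g\cdot g^b)|\le\eps$ for all $g\in\cN$.
\item[(c)] For all $a$, we have $|P|\,\partial_iQ(y^a)=w_a\psi(z_i^a)+O(\varsigma L)$ if $i\in P$, and $|P'|\,\partial_iQ(y^a)=O(\varsigma L)$ if $i\in P'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Psi$ be the $N\times M$ matrix with rows $\psi_i=(\psi(z_i^b))_b$. W.o.p.\ all $|z_i^b|\le\ln N$. Given $v_i$ with $\|v_i\|\ge\sqrt d/2$, the $z_i^b$ are independent over $b$ and have bounded density. So w.o.p.\ at most $K\kappa M$ of them lie in $T$. For both choices of $\psi$ it follows that $\|\psi_i\|^2\le\varsigma^2NL$.

Given directions satisfying~\eqref{eq:ortho}, the rows of $\Psi$ are independent. The matrix $\E\psi_i\psi_i^{\mathsf T}$ has entries $\sum_{j\ge D}\hat\psi_j^2(g^a\cdot g^b)^j$, so
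\begin{equation}\label{eq:second}
\|\E\psi_i\psi_i^{\mathsf T}\|\le K\varsigma^2(1+M\delta_0^D)\le K\varsigma^2 .
\end{equation}
Replace the rows that violate the norm bound by zero and apply~\eqref{eq:chernoff}. This shows that $\|\Psi\|^2\le\varsigma^2NL$ w.o.p. Let $\Omega$ be the event that~\eqref{eq:ortho} and all these bounds hold, for both choices of $\psi$. On $\Omega$, part (a) is immediate.

Now let $g\in\cN$, and let $\zeta\in\R^M$ be independent of the $v_i$ with $i\in P$. Apply Lemma~\ref{lem:self}, conditionally on $\zeta$, to $Y_i=y_i(g)\,\psi_i\cdot\zeta$ for $i\in P$. On $\Omega$ we have $\sum_i(Y_i^2+\E Y_i^2)\le\varsigma^2NL\|\zeta\|^2$. Hence, on $\Omega$ and outside an event of probability $2e^{-x}$,
\begin{equation}\label{eq:key}
\Big|\sum_b\zeta_b\big(o_b^{P,\psi}(y(g))-A_\psi(g\cdot g^b)\big)\Big|\le\varsigma L\|\zeta\|\sqrt{x/N}.
\end{equation}
The same holds with $(P',\rho,1)$ in place of $(P,\psi,\varsigma)$.

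For (b), take $x=d\ln^2N$, which permits a union bound over $\cN$. First use~\eqref{eq:key} with $\zeta_b=w_bo_b^{P',\rho}(y(g))$. This vector has norm at most $L$ on $\Omega$. Then use the version for $P'$ with $\zeta_b=w_bA_\psi(g\cdot g^b)$. This vector has norm at most $\|\E y_i(g)\psi_i\|\le K$, by~\eqref{eq:second}. The total error is at most $L\sqrt{d/N}\le\eps$.

For (c), take $x=\ln^2N$ and $g=g^a$. If $i\in P$, then $|P|\,\partial_iQ(y^a)=\sum_b\zeta_bo_b^{P',\rho}(y^a)$, where $\zeta_b=w_b\psi(z_i^b)$ and $\|\zeta\|\le\varsigma L\sqrt N$. If $i\in P'$, then $|P'|\,\partial_iQ(y^a)=\sum_b\zeta_bo_b^{P,\psi}(y^a)$, where $\zeta_b=w_b\rho(z_i^b)$ and $\|\zeta\|\le L\sqrt N$. In both cases~\eqref{eq:key} replaces the overlaps by their expectations, with error $O(\varsigma L)$. Since $|A_\psi(t)|\le K\varsigma|t|^D$, the terms with $b\ne a$ are negligible. The term $b=a$ is $w_a\psi(z_i^a)$ in the first case and $O(\varsigma L)$ in the second.
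\end{proof}

Arrange the groups in a cycle, write $P^+$ for the successor of $P$, and put
\[
G=\sum_P\frac{|P|}N\,Q^{P,P^+}_{\xi,(1,\dots,1)} .
\]
Parts (a) and (b) of Lemma~\ref{lem:hebb} give, w.o.p.,
\begin{gather}
|G(y)-G(y')|\le\sqrt{\Delta(y,y')},\qquad G(y^a)=A_\xi(1)+O(\eps),\label{eq:G1}\\
G(y(g))=\sum_bA_\xi(g\cdot g^b)A_\rho(g\cdot g^b)+O(\eps)\qquad(g\in\cN).\label{eq:G2}
\end{gather}
Part (c) gives $N\partial_iG(y^a)=\xi^0(z_i^a)+O(\sqrt\kappa L)$. Suppose that $y$ differs from $y^a$ in $\theta N$ places, of which $\theta_TN$ have $z_i^a\in T$. By part (a), the quadratic term in the expansion of $G$ at $y^a$ is $O(\sqrt\kappa L\theta)$. Hence, uniformly in $y$ and $a$,
\begin{equation}\label{eq:G3}
G(y)-G(y^a)=-2\theta_T+o(1)\,\theta .
\end{equation}

\section{Uniqueness of the Distribution}\label{app:unique}

Put $\eta=\eps^{1/4}$ and $F_1=F_0+\eta G$.

\begin{lemma}\label{lem:peaks}
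W.o.p., for every $y$ there is an $a$ with $F_1(y)\le F_1(y^a)-\eta^2\Delta(y,y^a)$.
\end{lemma}

\begin{proof}
\emph{States near a codeword.} Fix any $c>0$ and suppose that $\theta=\Delta(y,y^a)\le N^{-c}$. If $\theta_T<\theta/2$, then Lemma~\ref{lem:base}(c) and~\eqref{eq:G3} give
\[
F_1(y)-F_1(y^a)\le(-\tau+K\eps+L\theta+\eta)\,\theta\le-\eta^2\theta,
\]
because $\tau\ge N^{-o(1)}$. Suppose instead that $\theta_T\ge\theta/2$. Parts (a) and (c) of Lemma~\ref{lem:base} give
\[
F_0(y)-F_0(y^a)\le\min(K\eps,\ K\eps\theta+L\theta^2)\le L\sqrt\eps\,\theta=L\eta^2\theta .
\]
By~\eqref{eq:G3}, $\eta(G(y)-G(y^a))\le-(1-o(1))\eta\theta$. The sum is again at most $-\eta^2\theta$.

\emph{Arbitrary states.} If $F_1(y)\le F_1(y^1)-\eta^2$, take $a=1$. Otherwise we show that $\Delta(y,y^a)\le N^{-c}$ for some $a$, which reduces the claim to the previous case.

By~\eqref{eq:G1} and Lemma~\ref{lem:base}(a), we have $F_0(y)\ge\cE^*-K\eta$ and $G(y)\ge A_\xi(1)-K\eta$. Put $g=g_y$ and $t_b=g\cdot g^b$. Lemma~\ref{lem:base}(b) gives $\Delta(y,y(g))\le N^{-c}$, so $G(y(g))\ge A_\xi(1)-N^{-c}$ by~\eqref{eq:G1}. Since $A_\xi(1)=N^{-o(1)}$, \eqref{eq:Axi} and~\eqref{eq:G2} imply
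\begin{equation}\label{eq:mass}
\sum_b|A_\rho(t_b)|\ge1-N^{-c}.
\end{equation}
Let $I=\{b:|t_b|\ge\delta_0^{1/4}\}$. The indices outside $I$ contribute at most $M\delta_0^{D/4}\le1/N$. By~\eqref{eq:ortho}, the Gram matrix of $(g^b)_{b\in I}$ has norm at most $1+|I|\delta_0$, so
\[
|I|\delta_0^{1/2}\le\sum_{b\in I}t_b^2\le1+|I|\delta_0 .
\]
It follows that $|I|\le2\delta_0^{-1/2}$ and $\sum_{b\in I}t_b^2\le1+2\delta_0^{1/2}$. By~\eqref{eq:Arho}, $|A_\rho(t)|\le t^2\max(t,1/2)$. So~\eqref{eq:mass} forces $t_a\ge1-N^{-c}$ for some $a$. Thus $\|g-g^a\|\le r$, where $r$ is a fixed negative power of $N$.

By~\eqref{eq:gauss}, $\sum_i(z_i(g)-z_i^a)^2\le LNr^2$. So at most $LNr$ indices have $|z_i(g)-z_i^a|>\sqrt r$. At any other index with $y_i(g)\ne y_i^a$, the number $z_i^a$ is within $\sqrt r$ of a real root of $q$. By Lemma~\ref{lem:uniform} there are at most $(K\sqrt r+\eps)N$ such indices. Hence $\Delta(y(g),y^a)\le N^{-c}$, and so $\Delta(y,y^a)\le N^{-c}$.
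\end{proof}

The values $F_1(y^a)$ agree up to $O(\eps)$. It remains to make them equal without losing Lemma~\ref{lem:peaks}. For a quadratic function $U$, define the seminorm
\[
\|U\|_*=\max_a\ \max_{y\ne y^a}\frac{|U(y)-U(y^a)|}{\Delta(y,y^a)} .
\]

\begin{lemma}\label{lem:interp}
Let $w\in\R^M$ depend only on $g^1,\dots,g^M$ and on the $v_i$ in two specified groups. W.o.p.\ there is a quadratic function $U_w$ with
\[
\|U_w\|_*\le L\|w\|_\infty,\qquad \max_a|U_w(y^a)-w_a|\le N^{-3}\|w\|_\infty .
\]
\end{lemma}

\begin{proof}
Arrange the other $2n$ groups in pairs $(P_l,P_l')$, $1\le l\le n$. Starting from $w^0=w$, put
\[
U^l=Q^{P_l,P_l'}_{\rho,\,w^{l-1}},\qquad w_a^l=w_a^{l-1}-U^l(y^a).
\]
The vector $w^{l-1}$ does not depend on the $v_i$ in $P_l\cup P_l'$. So Lemma~\ref{lem:hebb} applies after it is rescaled. Part (b), with~\eqref{eq:ortho} and~\eqref{eq:Arho}, gives $\|w^l\|_\infty\le2\eps\|w^{l-1}\|_\infty$. Parts (a) and (c) bound the quadratic and linear terms in the expansion of $U^l$ at each $y^a$, and give $\|U^l\|_*\le L\|w^{l-1}\|_\infty$. Take $U_w=\sum_lU^l$ and use $(2\eps)^n\le N^{-3}$.
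\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Substitute $u_j=\sum_P(|P|/N)u_j^P$ in $F_0$. This writes $F_0$ as a convex combination of the functions
\[
\omega\,u_1^P\cdot u_1^{P'}-\Lambda\Big[(u_0^P-\bar m)(u_0^{P'}-\bar m)+\sum_{j=2}^ku_j^P\cdot u_j^{P'}\Big].
\]
By~\eqref{eq:uconc}, each of them equals $\cE^*+O(\eps)$ at every codeword. Likewise, $G$ is a convex combination of functions that involve two groups and equal $A_\xi(1)+O(\eps)$ at every codeword. Put $F^*=\cE^*+\eta A_\xi(1)$. The vector $(F_1(y^a)-F^*)_a$ is then a sum of a bounded number of vectors, each of which has entries $O(\eps)$ and involves at most two groups. Applying Lemma~\ref{lem:interp} to each gives a quadratic function $U$ with
\[
\|U\|_*\le L\eps,\qquad F_1(y^a)-U(y^a)=F^*+O(N^{-3}).
\]

Apply Lemma~\ref{lem:interp} also to the $M$ coordinate vectors, obtaining $U_1,\dots,U_M$. The matrix $(U_b(y^a))_{ab}$ is within $N^{-3}$ of the identity in each entry. It is therefore invertible, and its inverse has norm at most $2$ on $\ell^\infty$. So a combination of the $U_b$ with coefficients $O(N^{-3})$ removes the remaining discrepancies exactly. Its seminorm is at most $LMN^{-3}\le\eps$. Add it to $U$ and put $F=F_1-U$.

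Now $F(y^a)=F^*$ for all $a$. For any $y$, Lemma~\ref{lem:peaks} provides an $a$ with
\[
F(y)\le F^*-(\eta^2-L\eps)\,\Delta(y,y^a).
\]
Since $\eta^2=\sqrt\eps>L\eps$, the maximizers of $F$ on $\{-1,1\}^N$ are exactly the codewords. Fix a realization for which this, the invertibility above and Lemma~\ref{lem:stats} all hold. Let $\mathcal C$ be the corresponding set of states. Parts (a) and (b) hold by that lemma.

Finally, let $\mathbf p$ have the same means and pairwise correlations as the uniform distribution on $\mathcal C$. The two distributions give the same expectation to every quadratic function. In particular $\avg F=F^*$ under $\mathbf p$, so $\mathbf p$ is supported on $\mathcal C$. The expectations of $U_1,\dots,U_M$ then determine its $M$ probabilities, because $(U_b(y^a))_{ab}$ is invertible. Hence $\mathbf p$ is uniform on $\mathcal C$, which proves (c).
\end{proof}

\begin{thebibliography}{99}
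\small
\bibitem{Schneidman} Schneidman, E.; Berry, M.J.; Segev, R.; Bialek, W. Weak pairwise correlations imply strongly correlated network states in a neural population. \emph{Nature} \textbf{2006}, \emph{440}, 1007--1012.
\bibitem{Roudi} Roudi, Y.; Nirenberg, S.; Latham, P.E. Pairwise maximum entropy models for studying large biological systems: When they can work and when they can't. \emph{PLoS Comput. Biol.} \textbf{2009}, \emph{5}, e1000380.
\bibitem{Sessak} Sessak, V.; Monasson, R. Small-correlation expansions for the inverse Ising problem. \emph{J. Phys. A} \textbf{2009}, \emph{42}, 055001.
\bibitem{Azhar} Azhar, F.; Bialek, W. When are correlations strong? arXiv:1012.5987.
\bibitem{Albanna} Albanna, B.F.; Hillar, C.; Sohl-Dickstein, J.; DeWeese, M.R. Minimum and maximum entropy distributions for binary systems with known means and pairwise correlations. \emph{Entropy} \textbf{2017}, \emph{19}; arXiv:1209.3744.
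\bibitem{Gavinsky} Gavinsky, D.; Pudl\'ak, P. On the joint entropy of $d$-wise-independent variables. arXiv:1503.08154.
\bibitem{Silveira} da Silveira, R.A.; Berry, M.J. High-fidelity coding with correlated neurons. arXiv:1307.3591.
\bibitem{Macke} Macke, J.H.; Opper, M.; Bethge, M. Common input explains higher-order correlations and entropy in a simple model of neural population activity. \emph{Phys. Rev. Lett.} \textbf{2011}, \emph{106}, 208102.
\bibitem{Feige} Feige, U.; Langberg, M. The RPR$^2$ rounding technique for semidefinite programs. \emph{J. Algorithms} \textbf{2006}, \emph{60}, 1--23.
\bibitem{Nesterov} Nesterov, Y. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.} \textbf{1998}, \emph{9}, 141--160.
\bibitem{AlonNaor} Alon, N.; Naor, A. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.} \textbf{2006}, \emph{35}, 787--803.
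\bibitem{Hansen} Hansen, P.R. The cut polytope inside the elliptope: The geometry of Kendall and Pearson correlation matrices. arXiv:2612.47577.
\bibitem{AMMN} Alon, N.; Makarychev, K.; Makarychev, Y.; Naor, A. Quadratic forms on graphs. \emph{Invent. Math.} \textbf{2006}, \emph{163}, 499--522.
\bibitem{GMMM} Ghorbani, B.; Mei, S.; Misiakiewicz, T.; Montanari, A. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.} \textbf{2021}, \emph{49}, 1029--1054. Numbering as in arXiv:1904.12191.
\bibitem{Hopfield} Hopfield, J.J. Neural networks and physical systems with emergent collective computational abilities. \emph{Proc. Natl. Acad. Sci. USA} \textbf{1982}, \emph{79}, 2554--2558.
\bibitem{HillarTran} Hillar, C.; Tran, N.M. Robust exponential memory in Hopfield networks. arXiv:1411.4625.
\bibitem{Janson} Janson, S. \emph{Gaussian Hilbert Spaces}; Cambridge University Press, 1997.
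\bibitem{Bercu} Bercu, B.; Touati, A. Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.} \textbf{2008}, \emph{18}, 1848--1869.
\bibitem{Tropp} Tropp, J.A. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} \textbf{2012}, \emph{12}, 389--434.
\bibitem{Atkinson} Atkinson, K.; Han, W. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}; Springer, 2012.
\end{thebibliography}

\end{document}
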